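# The Normal Map-Based Proximal Stochastic Gradient Method Without Convexity: Iterate Convergence and Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu, Jiang, and Milzarek proved that their normal map-based proximal stochastic gradient method (Norm-SGD) converges almost surely and identifies active manifolds in finite time, provided that the regularizer is convex. We remove this hypothesis. The regularizer may be any proper lower semicontinuous function, such as the $\ell_0$-penalty, the rank, or the indicator of a nonconvex set. The algorithm is unchanged, and neither variance reduction nor growing batches are used. For regularizers that are not weakly convex, we require a bound on the proximal parameter, bounded variance, and a mild monotonicity of the step sizes. Counterexamples show that none of these conditions can be omitted. The main tool is an estimate showing that a single iterate with a large residual forces a definite expected decrease of a merit function, however small the current step size is.

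## 1. Introduction

This paper concerns stochastic methods for the problem

$$\min_{x\in\mathbb R^d}\ \psi(x):=f(x)+\varphi(x),$$

where $f$ is smooth and accessible through noisy gradients, and $\varphi:\mathbb R^d\to(-\infty,\infty]$ is proper and lower semicontinuous (lsc). Examples include $\ell_p$-penalties with $0\le p<1$, rank penalties and constraints, and indicators of quantization grids. These functions are not weakly convex, and their proximity operators

$$\operatorname{prox}_{\lambda\varphi}(z):=\operatorname*{argmin}_{x}\ \varphi(x)+\tfrac1{2\lambda}\|x-z\|^2$$

are set-valued and have jumps. We study the following method of Qiu, Jiang, and Milzarek [14].

> **Norm-SGD.** Fix $\lambda>0$, deterministic step sizes $\alpha_k>0$, a point $z^0$, and $x^0\in\operatorname{prox}_{\lambda\varphi}(z^0)$. For $k=0,1,\dots$, draw $g^k\approx\nabla f(x^k)$ and set
> $$z^{k+1}=z^k-\alpha_k\big(g^k+\lambda^{-1}(z^k-x^k)\big),\qquad x^{k+1}\in\operatorname{prox}_{\lambda\varphi}(z^{k+1}).$$

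Our standing conditions on the problem are:

- **(H.1)** $\varphi$ is proper and lsc. The function $f$ is $C^1$ on an open set containing the convex hull $\mathcal K$ of $\operatorname{dom}\varphi$, and $\nabla f$ is $L$-Lipschitz on $\mathcal K$.
- **(H.2)** $\bar\psi:=\inf\psi>-\infty$.

Let $\ell\in[0,L]$ satisfy

$$f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\tfrac\ell2\|x-y\|^2\qquad\forall\,x,y\in\operatorname{dom}\varphi. \tag{1.1}$$

The choice $\ell=L$ is always possible. Let $\rho\in[0,\infty]$ be such that $\varphi+\frac\rho2\|\cdot\|^2$ is convex, where $\rho=\infty$ means that nothing is required of $\varphi$. We assume:

- **(H.3)** $\lambda\min\{\ell,\rho\}<1$.

Thus every $\lambda<1/L$ is admissible for every $\varphi$, and every $\lambda>0$ is admissible for convex $\varphi$.

The iterates are adapted to a filtration $\{\mathcal F_k\}$, and $g^k$ is $\mathcal F_{k+1}$-measurable. Ties in the proximal step may be broken by any adapted rule. With $e^k:=g^k-\nabla f(x^k)$ and $\mathbb E_k:=\mathbb E[\,\cdot\mid\mathcal F_k]$, the stochastic conditions are:

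- **(S.1)** $\mathbb E_k[e^k]=0$ almost surely (a.s.).
- **(S.2)** $\mathbb E_k\|e^k\|^2\le\sigma_k^2$ a.s. for deterministic $\sigma_k\ge0$.
- **(S.3)** $\alpha_k\to0$, $\sum_k\alpha_k=\infty$, and $\sum_k\alpha_k^2\sigma_k^2<\infty$.
- **(S.4)** If $\lambda\rho\ge1$, there are $\sigma,B>0$ with $\sigma_k\le\sigma$ and $\alpha_j\sigma_j^2\le B\alpha_k\sigma_k^2$ for all $j\ge k\ge0$.

Condition (S.4) is void for convex $\varphi$. It holds for $\sigma_k\equiv\sigma$ and step sizes that are non-increasing or of order $\Theta(k^{-\gamma})$. For iterate convergence we also use the condition of [14],

$$\sum_{k=0}^\infty\alpha_k^2\sigma_k^2\Big(\sum_{i=0}^k\alpha_i\Big)^\mu<\infty\quad\text{for some }\mu>1. \tag{1.2}$$

The main results of [14] (Theorems 4.2 and 4.7 there) assume that $\varphi$ is convex, that $\psi$ is definable, that (1.2) holds, and that $\liminf_k\|x^k\|<\infty$ a.s. They give a.s. convergence of $\{x^k\}$ and finite identification at nondegenerate, partly smooth limits. These results underlie the convergence to local minimizers shown in [16]. A reshuffling variant for finite sums allows weakly convex $\varphi$ [15].

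For general lsc regularizers, the closest result we know is due to Atenas, Jofré, Pérez-Aros, and Torregrosa-Belén [1]. They prove convergence of bounded trajectories under the Kurdyka–Łojasiewicz (KL) property, and they allow certain nonsmooth losses. Their method, however, needs sample sizes that tend to infinity. To our knowledge, iterate convergence and identification have not been established for general lsc $\varphi$ when the gradient noise does not vanish.

Our contributions are as follows.

- *(Iterate convergence and identification)* Under (H.1)–(H.3), (S.1)–(S.4), (1.2), and the KL property, a.s. either $\|x^k\|\to\infty$ or $x^k$ converges to a fixed point of the proximal gradient map (Theorem 4.2). The active manifold at a prox-regular, nondegenerate limit is identified in finite time (Theorem 4.4). The case $\rho=0$ contains the two main theorems of [14].
- *(Global convergence)* Without (1.2), the KL property, or boundedness, we have $\operatorname{dist}(0,\partial\psi(x^k))\to0$ and $x^{k+1}-x^k\to0$ a.s. (Theorem 3.4).
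- *(Supports and ranks)* For $\ell_p$- and Schatten-$p$ penalties with $0\le p<1$, identification needs neither the KL property, nor (1.2), nor strict complementarity (Theorem 4.5).
- *(Sharpness)* Theorem 4.2 fails when $\lambda\min\{\ell,\rho\}=1$, and it fails if either half of (S.4) is dropped (Section 5).

For $\sigma_k\equiv\sigma$ and $\alpha_k=\Theta(k^{-\gamma})$, Theorems 3.4 and 4.5 cover $\gamma\in(\frac12,1]$. Theorems 4.2 and 4.4 cover $\gamma\in(\frac23,1]$, the same range as in [14].

### 1.1. Controlling the jumps

The analysis in [14] uses the Lipschitz continuity of the proximity operator to keep the iterates close together on short time windows. In our setting, $x^k$ can move by a fixed amount in one step, however small $\alpha_k$ is. Descent estimates weight the $k$-th residual by $\alpha_k$, so they do not exclude infinitely many brief excursions. Such excursions would destroy both convergence and identification.

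We show that excursions cannot be brief on average. After one iterate with a large residual, the expected objective value stays below the current merit value by a definite amount, on average over a time window of fixed length (Proposition 3.2). Since the remaining expected decrease of the merit function tends to zero, large residuals occur only finitely often.

### 1.2. Stationarity measures

Let $\partial$ denote the limiting subdifferential [18], and put $G(x):=x-\lambda\nabla f(x)$. We measure stationarity by the value of the normal map along the iterates,

$$F^k:=\nabla f(x^k)+\lambda^{-1}(z^k-x^k)=\lambda^{-1}\big(z^k-G(x^k)\big)\in\partial\psi(x^k).$$

The limits we obtain lie in

$$\operatorname{Fix}_\lambda:=\{x\in\operatorname{dom}\varphi: x\in\operatorname{prox}_{\lambda\varphi}(G(x))\}.$$

Such points satisfy $0\in\partial\psi(x)$. For nonconvex $\varphi$, membership in $\operatorname{Fix}_\lambda$ is the stronger property. For instance, if $\operatorname{dom}\varphi$ is finite, then every feasible point satisfies $0\in\partial\psi(x)$.

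### 1.3. Further background

Complexity bounds for nonconvex regularizers were obtained with large batches or variance reduction in [12, 22]. Subsequential convergence of proximal stochastic subgradient methods with locally Lipschitz definable regularizers is shown in [5].

Several of our tools have predecessors. Writing Norm-SGD in terms of averages, as in [14, Appendix A], exhibits it as a stochastic majorization-minimization scheme in the sense of Mairal [11]; see [10] for weakly convex surrogates. Our merit function is a noise-corrected minimum of Mairal's averaged surrogate, and is related to the forward-backward envelope [21]. The first step of Proposition 3.2 is a weighted be-the-leader inequality [8]. Comparing an iterate with averages over a window goes back to Shamir and Zhang [19] in the convex case. KL arguments for stochastic methods were developed in [6, 14, 20].

## 2. Preliminaries and basic properties

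### 2.1. Preparatory lemmas

Put $a_k:=\alpha_k/\lambda$, $t_k:=1+\sum_{i<k}a_i$, and $\Lambda:=L+\lambda^{-1}$. The map $G$ is $\lambda\Lambda$-Lipschitz on $\mathcal K$. The letter $C$ denotes deterministic constants independent of $k$.

**Lemma 2.1.** *Let (H.1)–(H.3) hold. Then $\psi$ is lsc and $\operatorname{prox}_{\lambda\varphi}(z)\ne\emptyset$ for all $z$. If $x\in\operatorname{prox}_{\lambda\varphi}(z)$ and $F=\lambda^{-1}(z-G(x))$, then*

$$\psi(y)\ge\psi(x)+\langle F,y-x\rangle-\tfrac\Lambda2\|y-x\|^2\qquad\forall\,y\in\mathbb R^d. \tag{2.1}$$

*In particular, $F\in\partial\psi(x)$.*

*Proof.* The function $f$ is bounded on bounded subsets of $\mathcal K$. Hence, if $x_i\to x$ with $\psi(x_i)$ bounded above, then $\varphi(x_i)$ is bounded above and $x\in\operatorname{dom}\varphi$, where $f$ is continuous. So $\psi$ is lsc.

The proximal objective is lsc and coercive. This follows from strong convexity if $\lambda\rho<1$, and from $\varphi\ge\bar\psi-f$ and (1.1) if $\lambda\ell<1$.

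For $y\in\operatorname{dom}\varphi$, minimality of $x$ gives $\varphi(y)\ge\varphi(x)+\lambda^{-1}\langle z-x,y-x\rangle-\frac1{2\lambda}\|y-x\|^2$. Adding $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-\frac L2\|y-x\|^2$ proves (2.1). ∎

**Normalization.** Our almost sure theorems concern only the tail of the sequence. We may therefore restart at a deterministic index $k_0$ and condition on the $\mathcal F_{k_0}$-events $\{\|z^{k_0}\|+\|x^{k_0}\|+\psi(x^{k_0})\le R\}$, which exhaust the probability space as $R\to\infty$. This preserves (S.1)–(S.4) and (1.2).

Accordingly, we assume that $z^0$, $x^0$, and $\psi(x^0)$ are bounded, and that $a_k\le\frac12$ for all $k$. In Appendix B we use a smaller fixed bound on $a_k$. Note that (1.2) implies $\sum_k t_{k+1}^\mu a_k^2\sigma_k^2<\infty$.

Define finitely supported probability measures $\pi_k$ and averaged errors $\bar e^k$ by

$$\pi_0=\delta_{x^0},\quad \pi_{k+1}=(1-a_k)\pi_k+a_k\delta_{x^k},\qquad \bar e^0=-F^0,\quad \bar e^{k+1}=(1-a_k)\bar e^k+a_ke^k.$$

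Let $\bar x^k:=\int y\,d\pi_k(y)$ and $\tilde z^k:=\int G\,d\pi_k$. The update reads $z^{k+1}=(1-a_k)z^k+a_k(x^k-\lambda g^k)$, so induction gives

$$z^k=\tilde z^k-\lambda\bar e^k. \tag{2.2}$$

### 2.2. Bounding the normal map

In the rest of this section we assume (H.1), (H.2), and $\lambda\ell<1$. Put $\kappa:=\frac12(\lambda^{-1}-\ell)>0$. For $x,y\in\operatorname{dom}\varphi$, define

$$\begin{aligned}
D(x,y)&:=f(y)+\langle\nabla f(y),x-y\rangle+\tfrac1{2\lambda}\|x-y\|^2-f(x),\qquad \bar D_k(x):=\int D(x,y)\,d\pi_k(y),\\
\Delta_k(x)&:=\bar D_k(x)+\langle\bar e^k,x-\bar x^k\rangle+\kappa^{-1}\|\bar e^k\|^2,\\
R_k(x)&:=\varphi(x)+\tfrac1{2\lambda}\|x-z^k\|^2-\varphi(x^k)-\tfrac1{2\lambda}\|x^k-z^k\|^2\ \ge0.
\end{aligned}$$

The *residual* and the *merit value* at iteration $k$ are

$$u_k:=\Delta_k(x^k),\qquad H_k:=\psi(x^k)+u_k.$$

**Lemma 2.2.** *For all $k$ and all $x\in\operatorname{dom}\varphi$:*

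(a) $\Delta_k(x)\ge\frac23\bar D_k(x)+\frac1{4\kappa}\|\bar e^k\|^2\ge\frac{2\kappa}3\|x-\bar x^k\|^2$;

(b) $\psi(x)+\Delta_k(x)=H_k+R_k(x)$;

(c) $\|F^k\|^2\le\frac{5\Lambda^2}{2\kappa}u_k$.

*Proof.* By (1.1), $D(x,y)\ge\kappa\|x-y\|^2$. Jensen's inequality then yields

$$\bar D_k(x)\ge\kappa\int\|x-y\|^2\,d\pi_k(y)\ge\kappa\|x-\bar x^k\|^2.$$

Part (a) follows from $|\langle\bar e^k,x-\bar x^k\rangle|\le\frac\kappa3\|x-\bar x^k\|^2+\frac3{4\kappa}\|\bar e^k\|^2$.

Up to terms independent of $x$, the sum $f(x)+\Delta_k(x)$ equals $\frac1{2\lambda}\|x\|^2-\lambda^{-1}\langle\tilde z^k-\lambda\bar e^k,x\rangle$. By (2.2), $\psi+\Delta_k-R_k$ is therefore constant on $\operatorname{dom}\varphi$. Evaluating at $x^k$ proves (b).

Finally, $F^k=\lambda^{-1}\int(G(y)-G(x^k))\,d\pi_k(y)-\bar e^k$, so $\|F^k\|\le\Lambda(\bar D_k(x^k)/\kappa)^{1/2}+\|\bar e^k\|$. The Cauchy–Schwarz inequality and (a) give $\|F^k\|^2\le(\frac{3\Lambda^2}{2\kappa}+4\kappa)u_k$. Since $2\kappa\le\Lambda$, this proves (c). ∎

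### 2.3. Approximate descent

**Proposition 2.3 (Approximate descent).** *Let $v^k:=(1-a_k)(x^k-\bar x^k+2\kappa^{-1}\bar e^k)$. Then $\|v^k\|^2\le Cu_k$ and*

$$H_{k+1}\le H_k-\tfrac12a_ku_k+a_k\langle e^k,v^k\rangle+\kappa^{-1}a_k^2\|e^k\|^2. \tag{2.3}$$

*Under (S.1)–(S.2), the variables $H_k$, $u_k$, $\psi(x^k)$, $\|x^k\|^2$, and $\|\bar x^k\|^2$ are integrable, and*

$$\mathbb E_k[H_{k+1}]\le H_k-\tfrac12a_ku_k+\kappa^{-1}a_k^2\sigma_k^2. \tag{2.4}$$

*Proof.* The bound on $v^k$ follows from Lemma 2.2(a). By Lemma 2.2(b), $H_{k+1}\le\psi(x^k)+\Delta_{k+1}(x^k)$. We have $\bar D_{k+1}(x^k)=(1-a_k)\bar D_k(x^k)$ and $x^k-\bar x^{k+1}=(1-a_k)(x^k-\bar x^k)$. Expanding $\bar e^{k+1}$ gives

$$\Delta_{k+1}(x^k)=(1-a_k)^2u_k+a_k(1-a_k)\bar D_k(x^k)+a_k\langle e^k,v^k\rangle+\kappa^{-1}a_k^2\|e^k\|^2.$$

Since $\bar D_k(x^k)\le\frac32u_k$, the first two terms sum to at most $(1-a_k)(1+\frac{a_k}2)u_k\le(1-\frac{a_k}2)u_k$. This proves (2.3).

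Integrability follows by induction from (2.3) and the relations

$$0\le u_k\le H_k-\bar\psi,\qquad\|x^k-\bar x^k\|^2\le Cu_k,\qquad\bar x^{k+1}=\bar x^k+a_k(x^k-\bar x^k).$$

As $v^k$ is $\mathcal F_k$-measurable, (2.4) follows. ∎

## 3. Complexity bound and global convergence

### 3.1. Complexity bound

Suppose that (H.1)–(H.2) and (S.1)–(S.2) hold, that $\lambda\ell<1$ and $\alpha_k\le\lambda/2$, and that $z^0,x^0$ are deterministic. Summing (2.4) and using Lemma 2.2(c) gives

$$\sum_{k<K}\alpha_k\,\mathbb E\|F^k\|^2\le\frac{5\lambda\Lambda^2}{\kappa}\Big[\psi(x^0)-\bar\psi+\frac{\|F^0\|^2}{\kappa}+\frac1{\kappa\lambda^2}\sum_{k<K}\alpha_k^2\sigma_k^2\Big].$$

This has the same form as the bound for convex $\varphi$ in [14]. It controls only a weighted average of the residuals. We now turn to individual iterates.

### 3.2. Bounding each residual by the remaining decrease

In addition to the hypotheses of Proposition 2.3, assume (S.3). By (2.4), the process $Y_k:=H_k+\kappa^{-1}\sum_{j\ge k}a_j^2\sigma_j^2$ satisfies

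$$Y_k\ge\bar\psi,\qquad Y_k-\mathbb E_k[Y_{k+1}]\ge\tfrac12a_ku_k.$$

Thus $Y_k$ is a supermartingale, $Y_k$ and $H_k$ converge a.s. to a finite limit, and $\sum_ka_k\mathbb E[u_k]<\infty$. Define the remaining expected decrease by

$$Z_k:=\mathbb E_k\Big[\sum_{j\ge k}\big(Y_j-\mathbb E_j[Y_{j+1}]\big)\Big].$$

This is a nonnegative supermartingale with $\mathbb E[Z_k]\to0$, so $Z_k\to0$ a.s. By construction,

$$\mathbb E_k\Big[\sum_{j\ge k}a_ju_j\Big]\le2Z_k,\qquad H_k-\mathbb E_k[H_j]\le Y_k-\mathbb E_k[Y_j]\le Z_k\quad(j\ge k). \tag{3.1}$$

We need one deterministic lemma, which is proved in Appendix A.

**Lemma 3.1.** *Let $b,\varepsilon>0$, $s:=\sqrt{b/\varepsilon}$, and $k<N$. Given $w_j>0$ and $h_j\in\mathbb R$ for $k\le j<N$, put $W_n:=\sum_{j=k}^{n-1}w_j$ and $U_n:=\sum_{j=k}^{n-1}w_jh_j$. Suppose that $h_k\ge\varepsilon$ and*

$$(1+\eta)W_nh_n\ge U_n-\frac{b\,w_k}{\eta}\qquad\text{for all }k<n<N\text{ and }0<\eta<(1+s)^2. \tag{3.2}$$

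*Then $U_N\ge W_Nh_k\exp(-12s(1+s)^3)$.*

The constant in the lemma does not depend on the number of steps $N-k$. This is what makes the next estimate uniform in $k$.

**Proposition 3.2.** *Let (H.1)–(H.3) and (S.1)–(S.4) hold with $\lambda\rho\ge1$, so that $\lambda\ell<1$. For every $\varepsilon>0$ there is a deterministic constant $C_\varepsilon$ such that*

$$u_k\le\max\{\varepsilon,\,C_\varepsilon Z_k\}\qquad\text{a.s. for all }k.$$

*In particular, $u_k\to0$ a.s.*

*Proof.* Fix $k$. For $j,n\ge k$, define

$$P_j:=\prod_{i=k}^{j-1}(1-a_i)^{-1},\qquad w_j:=P_{j+1}-P_j=a_jP_{j+1},\qquad W_n:=\sum_{j=k}^{n-1}w_j=P_n-1.$$

Set $h_j:=H_k-\mathbb E_k[\psi(x^j)]$ and $U_n:=\sum_{j=k}^{n-1}w_jh_j$. Note that $h_k=u_k$.

**Step 1:** *Comparing an iterate with its predecessors.* Let $x\in\operatorname{dom}\varphi$. The map

$$Q(z):=\varphi(x)-\varphi(x^j)+\tfrac1{2\lambda}\big(\|x-z\|^2-\|x^j-z\|^2\big)$$

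is affine. It satisfies $Q(z^j)=R_j(x)$ and $Q(z^{j+1})=R_{j+1}(x)-R_{j+1}(x^j)\le R_{j+1}(x)$. Moreover,

$$Q(x^j-\lambda g^j)=\psi(x)-\psi(x^j)+D(x,x^j)+\langle e^j,x-x^j\rangle.$$

Since $z^{j+1}=(1-a_j)z^j+a_j(x^j-\lambda g^j)$ and $D\ge0$, it follows that

$$P_{j+1}R_{j+1}(x)\ge P_jR_j(x)+w_j\big[\psi(x)-\psi(x^j)+\langle e^j,x-x^j\rangle\big].$$

This holds on each sample path for every $x\in\operatorname{dom}\varphi$. Sum over $j=k,\dots,n-1$ and take $x=x^n$. Since $R_n(x^n)=0$,

$$0\ge R_k(x^n)+\sum_{j=k}^{n-1}w_j\big[\psi(x^n)-\psi(x^j)+\langle e^j,x^n-x^j\rangle\big]. \tag{3.3}$$

**Step 2:** *Absorbing the correlation between $x^n$ and the noise.* Let $S_n:=\sum_{j=k}^{n-1}w_je^j$ and $\theta\in(0,1]$. Young's inequality and Lemma 2.2(a)–(b) give

$$\langle S_n,x^n-\bar x^k\rangle\ge-\theta\Delta_k(x^n)-\frac{\|S_n\|^2}{2\kappa\theta}\ge-\theta\big(H_k-\psi(x^n)\big)-R_k(x^n)-\frac{\|S_n\|^2}{2\kappa\theta}.$$

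Write $x^n-x^j=(x^n-\bar x^k)-(x^j-\bar x^k)$ in (3.3) and insert this bound. The terms $R_k(x^n)$ cancel, leaving

$$(W_n+\theta)\big(H_k-\psi(x^n)\big)\ge\sum_{j=k}^{n-1}w_j\big(H_k-\psi(x^j)\big)-\frac{\|S_n\|^2}{2\kappa\theta}-\sum_{j=k}^{n-1}w_j\langle e^j,x^j-\bar x^k\rangle.$$

The last sum has conditional mean zero, because $x^j-\bar x^k$ is square integrable and $\mathcal F_j$-measurable. Also, $\mathbb E_k\|S_n\|^2\le\sum_{j=k}^{n-1}w_j^2\sigma_j^2$. Hence

$$(W_n+\theta)h_n\ge U_n-\frac1{2\kappa\theta}\sum_{j=k}^{n-1}w_j^2\sigma_j^2. \tag{3.4}$$

Outside a single null set, (3.4) holds for all $n>k$ and all rational $\theta\in(0,1]$. By continuity, it then holds for all $\theta\in(0,1]$.

**Step 3:** *A window of fixed length.* Put $b:=B\sigma^2/\kappa$ and $s:=\sqrt{b/\varepsilon}$. Let $N>k$ be the first index with $W_N\ge(1+s)^{-2}$. This index is deterministic, and it is finite because $\sum_ja_j=\infty$.

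For $k\le j<n<N$, we have $P_{j+1}\le P_n<2$. By (S.4) and $a_k\le w_k$,

$$w_j^2\sigma_j^2=w_jP_{j+1}a_j\sigma_j^2\le2B\sigma^2w_kw_j.$$

For $0<\eta<(1+s)^2$, the choice $\theta=\eta W_n\le1$ turns (3.4) into (3.2). Lemma 3.1 therefore gives

$$U_N\ge(1+s)^{-2}e^{-12s(1+s)^3}\,u_k\qquad\text{a.s. on }\{u_k\ge\varepsilon\}.$$

**Step 4:** *An upper bound for $U_N$.* Since $a_{N-1}\le\frac12$, we have $P_N\le2P_{N-1}<4$. Thus $W_N\le3$ and $w_j\le4a_j$ for $k\le j<N$. By (3.1),

$$h_j=H_k-\mathbb E_k[H_j]+\mathbb E_k[u_j]\le Z_k+\mathbb E_k[u_j],$$

and so

$$U_N\le3Z_k+4\,\mathbb E_k\Big[\sum_{j\ge k}a_ju_j\Big]\le11Z_k.$$

The claim follows with $C_\varepsilon=11(1+s)^2e^{12s(1+s)^3}$. ∎

### 3.3. Global convergence

The next proposition collects the pathwise facts used in the rest of the paper. It covers both cases of (H.3).

**Proposition 3.3.** *Let (H.1)–(H.3) and (S.1)–(S.4) hold, with the normalization of Section 2.1. There are processes $H_k\in\mathbb R$, $u_k\ge0$, $y^k\in\mathbb R^d$, and a constant $C>0$ such that, a.s.:*

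(a) *$|H_k-\psi(x^k)|+\|F^k\|^2+\|x^k-y^k\|^2\le Cu_k$ and $\|y^{k+1}-y^k\|\le Ca_k\sqrt{u_k}$ for all $k$;*

(b) *$u_k\to0$, $\sum_ka_ku_k<\infty$, and $H_k$ converges to a finite random variable $\psi^*$;*

(c) *if (1.2) holds and $\tau:=(1+\mu)/2>1$, then*

$$A_k:=\sum_{j\ge k}a_ju_j\le2(H_k-\psi^*)+o(t_k^{-\tau}).$$

*Proof.* The case $\lambda\rho<1$ is treated in Appendix B. Let $\lambda\rho\ge1$. Take $H_k$ and $u_k$ from Section 2.2, and set $y^k:=\bar x^k$. Part (a) follows from Lemma 2.2 and $y^{k+1}-y^k=a_k(x^k-y^k)$. Part (b) was shown in Section 3.2.

For (c), we bound the tails of the two error terms in (2.3). The series $\sum_jt_j^\mu a_j^2\|e^j\|^2$ has finite expectation. Hence $\sum_{j\ge k}a_j^2\|e^j\|^2=o(t_k^{-\mu})$ a.s.

Next, since $2\tau=1+\mu$, condition (S.4) yields

$$a_j\sigma_j^2\,\frac{t_{j+1}^{2\tau}-1}{2\tau}\le a_j\sigma_j^2\sum_{i\le j}a_it_{i+1}^\mu\le B\sum_{i=0}^\infty a_i^2\sigma_i^2t_{i+1}^\mu<\infty.$$

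Thus $\sup_jt_j^{2\tau}a_j\sigma_j^2<\infty$. The martingale $M_n:=\sum_{j<n}t_j^\tau a_j\langle e^j,v^j\rangle$ therefore satisfies

$$\sup_n\mathbb E[M_n^2]\le C\sum_ja_j\mathbb E[u_j]<\infty,$$

and it converges a.s. As $t_j^{-\tau}$ is decreasing, Abel's inequality gives

$$\sup_{n\ge k}\Big|\sum_{j=k}^na_j\langle e^j,v^j\rangle\Big|\le t_k^{-\tau}\sup_{m\ge k}|M_m-M_k|=o(t_k^{-\tau}).$$

Summing (2.3) from $k$ to infinity proves (c). ∎

**Theorem 3.4 (Global convergence).** *Let (H.1)–(H.3) and (S.1)–(S.4) hold. Then, a.s.,*

$$F^k\to0,\qquad\operatorname{dist}(0,\partial\psi(x^k))\to0,\qquad x^{k+1}-x^k\to0,\qquad\psi(x^k)\to\psi^*\in\mathbb R,$$

*and every accumulation point $x^*$ of $\{x^k\}$ satisfies $x^*\in\operatorname{Fix}_\lambda$ and $\psi(x^*)=\psi^*$.*

*Proof.* The four limits follow from Proposition 3.3(a)–(b) and Lemma 2.1.

Suppose that $x^{k_i}\to x^*$. Lower semicontinuity gives $\psi(x^*)\le\psi^*$, so $x^*\in\operatorname{dom}\varphi$. Applying (2.1) with $x=x^{k_i}$ and $y=x^*$ gives $\psi(x^*)\ge\psi^*$. Finally, $z^{k_i}=G(x^{k_i})+\lambda F^{k_i}\to G(x^*)$. For every $y$, we may pass to the lower limit in

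$$\varphi(x^{k_i})+\tfrac1{2\lambda}\|x^{k_i}-z^{k_i}\|^2\le\varphi(y)+\tfrac1{2\lambda}\|y-z^{k_i}\|^2.$$

This shows that $x^*\in\operatorname{prox}_{\lambda\varphi}(G(x^*))$. ∎

## 4. Iterate convergence and manifold identification

### 4.1. The Kurdyka–Łojasiewicz property

**Definition 4.1** ([2]). The function $\psi$ has the *KL property* at $x^*$ if there are $r,\eta_0>0$ and a continuous concave function $\varrho:[0,\eta_0)\to\mathbb R_+$, with $\varrho(0)=0$ and with a continuous positive derivative on $(0,\eta_0)$, such that

$$\varrho'(\psi(x)-\psi(x^*))\cdot\operatorname{dist}(0,\partial\psi(x))\ge1$$

whenever $\|x-x^*\|<r$ and $0<\psi(x)-\psi(x^*)<\eta_0$.

Every proper lsc function that is definable in an o-minimal structure has this property at each point where its subdifferential is nonempty; see [3] and [2, Theorem 4.1]. We use only the inequality above. The subadditivity-type property of $1/\varrho'$ that [14] derives from definability is not needed.

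### 4.2. Iterate convergence

Let $\mathcal X:=\{\liminf_{k}\|x^k\|<\infty\}$. By Theorem 3.4, this event has probability one if $\psi$ is coercive.

**Theorem 4.2 (Iterate convergence).** *Let (H.1)–(H.3), (S.1)–(S.4), and (1.2) hold. Suppose that $\psi$ has the KL property at every point of $\operatorname{Fix}_\lambda$, as is the case if $\psi$ is definable. Then, a.s. on $\mathcal X$, there is $x^*\in\operatorname{Fix}_\lambda$ such that*

$$x^k\to x^*,\qquad z^k\to x^*-\lambda\nabla f(x^*),\qquad\psi(x^k)\to\psi(x^*).$$

*Proof.* Fix a sample path in $\mathcal X$ on which the conclusions of Proposition 3.3 and Theorem 3.4 hold. Let $x^*$ be an accumulation point. Then $x^*\in\operatorname{Fix}_\lambda$ and $\psi(x^*)=\psi^*$. Take $r,\eta_0,\varrho$ from Definition 4.1, and fix $C$ as in Proposition 3.3.

**Step 1:** *Summability near $x^*$.* Put $\mathcal I:=\{k:\|x^k-x^*\|<r\}$. We claim that

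$$\sum_{k\in\mathcal I}a_k\sqrt{u_k}<\infty. \tag{4.1}$$

The sequence $A_k$ decreases to zero, and $A_k-A_{k+1}=a_ku_k$. For all large $k$, we have $\max\{A_k,\psi(x^k)-\psi^*\}<\eta_0$ and, by Proposition 3.3,

$$A_k\le t_k^{-\tau}+2Cu_k+2(\psi(x^k)-\psi^*).$$

Indices with $A_k=0$ contribute nothing to (4.1). For every other large $k\in\mathcal I$, one of the three terms on the right is at least $A_k/3$. In each case we use concavity to obtain a telescoping bound.

*Case $A_k\le3t_k^{-\tau}$.* Fix $\theta\in(1/\tau,1)$. Since $\sqrt{u_k}\le A_k^\theta+u_kA_k^{-\theta}$,

$$a_k\sqrt{u_k}\le3a_kt_k^{-\tau\theta}+\frac{A_k^{1-\theta}-A_{k+1}^{1-\theta}}{1-\theta}.$$

Here $\sum_ka_kt_k^{-\tau\theta}<\infty$, because $\tau\theta>1$, $a_k=t_{k+1}-t_k$, and $t_{k+1}\le2t_k$.

*Case $A_k\le6Cu_k$.* Then

$$a_k\sqrt{u_k}\le\sqrt{6C}\,\frac{A_k-A_{k+1}}{\sqrt{A_k}}\le2\sqrt{6C}\,\big(\sqrt{A_k}-\sqrt{A_{k+1}}\big).$$

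*Case $A_k\le6(\psi(x^k)-\psi^*)$.* The KL inequality applies at $x^k$. Since $\varrho'$ is non-increasing and $F^k\in\partial\psi(x^k)$, it gives $1\le\varrho'(A_k/6)\sqrt{Cu_k}$. Therefore

$$a_k\sqrt{u_k}\le\sqrt C\,\varrho'(A_k/6)(A_k-A_{k+1})\le6\sqrt C\,\big[\varrho(A_k/6)-\varrho(A_{k+1}/6)\big].$$

Each of the three upper bounds is nonnegative and summable over all large $k$. This proves (4.1).

**Step 2:** *The iterates remain near $x^*$.* By (4.1) and Proposition 3.3, we have $\sum_{k\in\mathcal I}\|y^{k+1}-y^k\|<\infty$ and $x^k-y^k\to0$. Choose $m$ such that

$$\|y^m-x^*\|<\frac r3,\qquad\sum_{k\in\mathcal I,\ k\ge m}\|y^{k+1}-y^k\|<\frac r3,\qquad\sup_{k\ge m}\|x^k-y^k\|<\frac r3.$$

If $k\ge m$ and $m,\dots,k-1\in\mathcal I$, then $\|y^k-x^*\|<2r/3$, and hence $k\in\mathcal I$. By induction, $\mathcal I$ contains every $k\ge m$.

It follows that $\{y^k\}$ has finite length, so $\{x^k\}$ converges. Its limit is $x^*$, and $z^k=G(x^k)+\lambda F^k\to G(x^*)$. ∎

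### 4.3. Manifold identification

Following [7, 9], a function $\chi$ is *partly smooth* at $x^*$ relative to a $C^2$-manifold $\mathcal M\ni x^*$ if:

- $\chi|_{\mathcal M}$ is $C^2$ near $x^*$;
- $\chi$ is subdifferentially regular and has a subgradient at all points of $\mathcal M$ near $x^*$;
- the affine hull of $\partial\chi(x^*)$ is a translate of the normal space of $\mathcal M$ at $x^*$;
- $\partial\chi$ is continuous at $x^*$ relative to $\mathcal M$.

Prox-regularity is understood as in [18, Definition 13.27]. It is a local property, and it is automatic for convex functions.

**Theorem 4.3** (Hare and Lewis [7, Theorem 5.3]). *Let $\chi$ be prox-regular at $x^*$ and partly smooth there relative to $\mathcal M$, with $0\in\operatorname{ri}\partial\chi(x^*)$. If $x^k\to x^*$, $\chi(x^k)\to\chi(x^*)$, and $\operatorname{dist}(0,\partial\chi(x^k))\to0$, then $x^k\in\mathcal M$ for all large $k$.*

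**Theorem 4.4 (Manifold identification).** *Under the assumptions of Theorem 4.2, the following holds a.s. on $\mathcal X$. If $\varphi$ is prox-regular at the limit $x^*$ and partly smooth there relative to $\mathcal M$, and if $0\in\operatorname{ri}\partial\psi(x^*)$, then $x^k\in\mathcal M$ for all large $k$.*

*Proof.* Let $\chi:=\varphi+\langle\nabla f(x^*),\cdot\rangle$. Adding a linear function preserves prox-regularity and partial smoothness, and $\partial\chi(x^*)=\partial\psi(x^*)$. Theorem 4.2 gives $\chi(x^k)\to\chi(x^*)$. Moreover, $F^k-\nabla f(x^k)+\nabla f(x^*)$ belongs to $\partial\chi(x^k)$ and tends to zero. Now apply Theorem 4.3. ∎

For several common regularizers, Theorem 3.4 alone gives identification. We use the threshold gap of their proximity operators, which is familiar from deterministic iterative thresholding [4]. Below, $0^0:=0$ and $s_i(X)$ denotes the $i$-th singular value of $X$.

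**Theorem 4.5 (Supports and ranks).** *Let (H.1)–(H.3) and (S.1)–(S.4) hold, and let $\nu>0$ and $0\le p<1$. The following statements hold a.s.*

(a) *If $\varphi(x)=\nu\sum_i|x_i|^p$, the support of $x^k$ is eventually constant and equals the support of every accumulation point.*

(b) *If $\varphi(X)=\nu\sum_is_i(X)^p$ on a matrix space with the Frobenius norm, the rank of the iterates is eventually constant and equals the rank of every accumulation point.*

(c) *If the distances between distinct points of $\operatorname{dom}\varphi$ are bounded away from zero, then $x^k$ is eventually constant and equal to a point of $\operatorname{Fix}_\lambda$.*

*Proof.* Let $t\ne0$ minimize $\nu|t|^p+\frac1{2\lambda}(t-c)^2$ for some $c\in\mathbb R$. If $p=0$, then $t=c$, and comparison with zero gives $|t|\ge\sqrt{2\lambda\nu}$. If $p>0$, the second-order necessary condition gives $|t|\ge(\lambda\nu p(1-p))^{1/(2-p)}$.

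In (a), every coordinate of $x^k$ solves such a scalar problem. In (b), so does every singular value, as one sees by varying it while keeping the singular vectors and the other singular values fixed. Thus these quantities are either zero or bounded away from zero, uniformly in $k$. They are 1-Lipschitz functions of the iterate, and $x^{k+1}-x^k\to0$ by Theorem 3.4. Hence each of them is eventually always zero or eventually always above the threshold in absolute value. This proves (a) and (b).

Part (c) follows from $x^{k+1}-x^k\to0$ and the last assertion of Theorem 3.4. ∎

## 5. Sharpness of the assumptions

The following examples are one-dimensional and semialgebraic, and $\operatorname{dom}\varphi$ is compact. Each satisfies all hypotheses of Theorem 4.2 except the one under discussion. We write $\iota_E$ for the indicator function of a set $E$.

**Example 5.1 (The threshold in (H.3)).** Let $f(x)=\frac{x^2}{2\lambda}$ and $\varphi(x)=\iota_{[-1,1]}(x)-\frac{x^2}{2\lambda}$, so that $\ell=\rho=1/\lambda$. Then $G\equiv0$, and $\operatorname{prox}_{\lambda\varphi}(z)=\{\operatorname{sign}z\}$ for $z\ne0$. Take $\alpha_k=\lambda/(k+2)$, $z^0=\lambda/2$, and independent uniform signs $e^k$. We obtain

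$$(k+1)z^k=\lambda\Big(\tfrac12-\sum_{j<k}e^j\Big).$$

By recurrence of the simple random walk, $x^k$ a.s. takes both values $\pm1$ infinitely often. Since $\ell$ and $\rho$ are upper bounds, the example applies to every pair with $\lambda\min\{\ell,\rho\}\ge1$.

**Example 5.2 (The two halves of (S.4)).** Let $\lambda=1$, $f(x)=-x/2$, $\varphi=\iota_{\{0,1\}}$, and $z^0=-\frac12$. Here $\ell=0$. Given non-decreasing weights with $1\le w_k\le(k+1)^{1/10}$, put

$$P_k:=1+\sum_{j<k}w_j,\qquad\alpha_k:=w_k/P_{k+1}.$$

Then $(k+2)^{-1}\le\alpha_k\le(k+1)^{-9/10}$. Hence (S.3) and (1.2) hold with $\mu=2$ whenever $\sigma_k^2=O(\log k)$. The variable $\zeta_k:=P_k(z^k-\frac12)$ satisfies

$$\zeta_0=-1,\qquad\zeta_{k+1}=\zeta_k+w_k(x^k-e^k),$$

where $x^k=1$ if $\zeta_k>0$ and $x^k=0$ if $\zeta_k<0$. In particular, a negative $\zeta_k$ does not move when $e^k=0$.

(a) *Unbounded variance.* Let $w_k=1$ and $\sigma_k^2=\log(k+3)$, so that $\alpha_k\sigma_k^2$ is decreasing. For $m\ge1$, choose indices $k_m$ with $k_{m+1}\ge k_m+2$ and $\sigma_{k_m}^2\ge9\cdot2^m$.

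Let $e^{k_m}$ and $e^{k_m+1}$ be centered two-point variables that equal $-2$ and $3$, respectively, with probability $1-2^{-m}$. Their variances are at most $9\cdot2^m$. Take all these variables independent, and set the other errors to zero.

With probability $\prod_m(1-2^{-m})^2>0$, the sequence $\zeta_k$ passes through $-1,1,-1$ at times $k_m,k_m+1,k_m+2$ for every $m$. On this event, $x^k$ does not converge.

(b) *Irregular step sizes.* Choose disjoint blocks $\mathcal B_2,\mathcal B_3,\dots$, in increasing order, where $\mathcal B_m$ consists of $m$ consecutive positive integers. Set $w_0=1$. Let $w_k=4w_{k-1}$ if $k$ lies in a block, and $w_k=w_{k-1}$ otherwise. If the blocks are placed sufficiently late, then $w_k\le(k+1)^{1/10}$.

Within each block, draw $e^k=\pm2$ uniformly and independently until the consecutive pair $(-2,2)$ has occurred. Set $e^k=0$ at all other times. Then (S.1)–(S.2) hold with $\sigma_k\equiv2$. The pair occurs in every block with probability

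$$\prod_{m\ge2}\big(1-(m+1)2^{-m}\big)>0.$$

On this event, induction gives $|\zeta_{k+1}|<4w_k$ for all $k$. Indeed, at a noisy step we have $|\zeta_k|<4w_{k-1}=w_k$ and $1\le|x^k-e^k|\le3$. So $|\zeta_{k+1}|<4w_k$, and $\zeta_{k+1}$ has the sign of $-e^k$. At every other step, $\zeta_k$ is negative and does not move. Each block thus produces an iterate equal to $1$ followed by an iterate equal to $0$, and $x^k$ does not converge.

## 6. Conclusion

Convexity of the regularizer is not needed for the almost sure convergence and finite identification of Norm-SGD. It can be replaced by the condition $\lambda\min\{\ell,\rho\}<1$ together with (S.4). For gradient estimates with bounded variance, both conditions can be met through the choice of $\lambda$ and of the step sizes, and neither can be omitted. The result covers discontinuous penalties and nonconvex constraints with one stochastic gradient and one proximal step per iteration.

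## Appendix A. Proof of Lemma 3.1

We first show by induction that $U_n\ge\varepsilon w_k$ for $k<n\le N$. This holds for $n=k+1$. Suppose that it holds for some $n<N$, and put $s_n:=(bw_k/U_n)^{1/2}\le s$.

Choose $\eta=s_n+s_n^2$ in (3.2). The right-hand side becomes $U_n/(1+s_n)$, and $1+\eta\le(1+s_n)^2$. Thus

$$h_n\ge c_n\frac{U_n}{W_n},\qquad c_n:=(1+s_n)^{-3}\ge c:=(1+s)^{-3}. \tag{A.1}$$

In particular, $U_{n+1}\ge U_n$, which completes the induction. We define $s_N$ by the same formula.

For $k<n<N$, let $\omega_n:=w_n/W_{n+1}\in(0,1)$. By (A.1), $U_{n+1}\ge(1+c\,\omega_n)U_n$. Since $(1+t)^{-1/2}\le1-t/4$ on $[0,1]$, this gives $s_{n+1}\le s_n-\frac c4\omega_ns_n$. Consequently,

$$\sum_{k<n<N}\omega_ns_n\le\frac{4s}c. \tag{A.2}$$

Using (A.1) again, together with the weighted arithmetic-geometric mean inequality, we get

$$\frac{U_{n+1}}{W_{n+1}}=(1-\omega_n)\frac{U_n}{W_n}+\omega_nh_n\ge(1-\omega_n+\omega_nc_n)\frac{U_n}{W_n}\ge c_n^{\omega_n}\frac{U_n}{W_n}\ge e^{-3\omega_ns_n}\frac{U_n}{W_n}.$$

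Since $U_{k+1}/W_{k+1}=h_k$, multiplying these inequalities and applying (A.2) proves the lemma. ∎

## Appendix B. Proof of Proposition 3.3 when $\lambda\rho<1$

In this case we use the merit function of [13, 14], evaluated at the noise-corrected points $\tilde z^k$.

Put $\beta:=1-\lambda\rho\in(0,1]$ and $\Gamma:=\lambda\Lambda$. By the normalization of Section 2.1, we may assume $a_k\le\beta/(4\Gamma)$. The function $\lambda\varphi+\frac12\|\cdot\|^2$ is $\beta$-strongly convex. Hence the proximity operator is single-valued, and

$$\langle z-z',x-x'\rangle\ge\beta\|x-x'\|^2\qquad\text{for }x=\operatorname{prox}_{\lambda\varphi}(z),\ x'=\operatorname{prox}_{\lambda\varphi}(z'). \tag{B.1}$$

Define

$$y^k:=\operatorname{prox}_{\lambda\varphi}(\tilde z^k),\quad p^k:=\tilde z^k-G(y^k),\quad m^k:=G(y^k)-G(x^k),\quad q^k:=\frac{y^{k+1}-y^k}{a_k}.$$

With $\xi:=\beta/(4\lambda\Gamma^2)$, set

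$$H_k:=\psi(y^k)+\xi\|p^k\|^2,\qquad u_k:=\xi\|p^k\|^2+\|\bar e^k\|^2.$$

*Proof of (a).* We have $\tilde z^{k+1}-\tilde z^k=-a_k(p^k+m^k)$. By (2.2) and (B.1),

$$\|x^k-y^k\|+\|m^k\|\le C\|\bar e^k\|,\qquad\beta\|q^k\|^2\le-\langle p^k+m^k,q^k\rangle. \tag{B.2}$$

Hence $\|q^k\|\le C\sqrt{u_k}$. The identity $\lambda F^k=p^k+m^k-\lambda\bar e^k$ gives $\|F^k\|^2\le Cu_k$. Applying (2.1) at $x^k$ and at $y^k$ yields

$$|\psi(x^k)-\psi(y^k)|\le\big(\|F^k\|+\lambda^{-1}\|p^k\|\big)\|x^k-y^k\|+\tfrac\Lambda2\|x^k-y^k\|^2\le Cu_k.$$

This proves (a).

*Proof of (b).* Compare the minimizer $y^{k+1}$ with $y^k$ in the proximal problem at $\tilde z^{k+1}$, and use (1.1). This gives

$$\lambda\big[\psi(y^{k+1})-\psi(y^k)\big]\le a_k\langle\tilde z^{k+1}-G(y^k),q^k\rangle+\tfrac{\lambda L}2a_k^2\|q^k\|^2.$$

Here $\tilde z^{k+1}-G(y^k)=(1-a_k)(p^k+m^k)-m^k$. The bound on $a_k$ ensures $(1-a_k)\beta-\frac{\lambda L}2a_k\ge\frac34\beta$. By (B.2) and Young's inequality,

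$$\lambda\big[\psi(y^{k+1})-\psi(y^k)\big]\le-\tfrac\beta2a_k\|q^k\|^2+\beta^{-1}a_k\|m^k\|^2. \tag{B.3}$$

Next, $p^{k+1}=(1-a_k)p^k-a_km^k-(G(y^{k+1})-G(y^k))$. Convexity of the squared norm gives

$$\|p^{k+1}\|^2\le(1-a_k)\|p^k\|^2+2a_k\|m^k\|^2+2\Gamma^2a_k\|q^k\|^2.$$

Multiply this by $\xi$ and add it to (B.3) divided by $\lambda$. The terms in $q^k$ cancel, and we obtain

$$H_{k+1}\le H_k-a_ku_k+Ca_k\|\bar e^k\|^2. \tag{B.4}$$

We now use the Robbins–Siegmund theorem [17]. It states that if $V_k,T_k\ge0$ are adapted and $\mathbb E_k[V_{k+1}]\le V_k-T_k+c_k$ with summable constants $c_k\ge0$, then a.s. $V_k$ converges and $\sum_kT_k<\infty$. By (S.1)–(S.2),

$$\mathbb E_k\|\bar e^{k+1}\|^2\le(1-a_k)^2\|\bar e^k\|^2+a_k^2\sigma_k^2. \tag{B.5}$$

So a.s. $\|\bar e^k\|$ converges and $\sum_ka_k\|\bar e^k\|^2<\infty$. By (B.3), (B.4), and (H.2), both $\psi(y^k)$ and $H_k$ converge, and $\sum_ka_ku_k<\infty$. Thus $u_k=H_k-\psi(y^k)+\|\bar e^k\|^2$ converges. Its limit is zero because $\sum_ka_k=\infty$.

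*Proof of (c).* Once $t_k\ge\mu$, we have $(t_{k+1}/t_k)^\mu\le e^{a_k}\le(1-a_k)^{-1}$. Then (B.5) gives

$$\mathbb E_k\big[t_{k+1}^\mu\|\bar e^{k+1}\|^2\big]\le(1-a_k)\,t_k^\mu\|\bar e^k\|^2+t_{k+1}^\mu a_k^2\sigma_k^2.$$

The Robbins–Siegmund theorem yields $\sum_ka_kt_k^\mu\|\bar e^k\|^2<\infty$ a.s. Summing (B.4) from $k$ to infinity, we get

$$0\le A_k\le H_k-\psi^*+o(t_k^{-\mu}).$$

Since $A_k\le2A_k$ and $\mu>\tau$, this implies (c). ∎
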